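\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eB}{e_{\mathrm{B}}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Probabilistic Gradient Coding Beyond the BIBD Error\\ via Rank-Deficient Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient codes let a master node estimate a sum of gradients when some workers, the stragglers, fail to respond. Against adversarial stragglers, the usual benchmark is the error of codes built from balanced incomplete block designs (BIBDs). For $N$ workers and constant density, the Sparse Gaussian code of Jiang, Zhang and Wang comes within an additive $O(N^{-1/2+\delta})$ of this benchmark when there are $O(N^\alpha)$ stragglers, $\alpha<2\delta<1$. We give two real-valued codes that go below the benchmark. The \emph{Null-Space-Preserving} code exists for all large parameters of constant density with $K=\Omega(N)$ data partitions. For any chosen $T$ below the replication factor, it has zero error against $T$ stragglers, and against every larger number its error is at most $(1+\varepsilon)N/\min\{K,N-T\}$ times the BIBD error. We prove that this factor is optimal up to $1+\varepsilon$. In particular, for $K\ge N$, one code is exact throughout the range of the Sparse Gaussian theorem and within $1+\varepsilon$ of the BIBD error everywhere else. The \emph{Subspace Gaussian} code is designed for straggler counts at which exact recovery is impossible. At every density below $1/3$, it beats the symmetric BIBD error by a constant factor on an interval of straggler fractions. The gain approaches two at small density.
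\end{abstract}

\section{Introduction}
Training a large model requires many workers, and a synchronous iteration must either wait for the slowest of them or do without their results. Gradient coding~\cite{tandon} addresses this by storing each data partition at $R$ workers and letting each worker return one linear combination of its partial gradients. The gradient sum can be recovered exactly in the presence of any $R-1$ stragglers, and no code tolerates more.

Approximate gradient codes accept an error in return for a guarantee at every number $S$ of stragglers~\cite{raviv,charles,kadhe,glasgow,soft,munim}. When the stragglers are adversarial, the standard of comparison is the BIBD gradient code of Kadhe, Koyluoglu and Ramchandran~\cite{kadhe}. We write $\eB(S)$ for its error. Designs are available for few parameters, so Jiang, Zhang and Wang~\cite{jzw} proposed real-valued random substitutes. For $N$ workers, $K=\Theta(N)$ partitions and constant density, their main theorem bounds the error of the Sparse Gaussian code by the BIBD error plus $K^{-1/2+\delta}$, provided that $S=O(N^\alpha)$ with $\alpha<2\delta<1$.

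Two things are lost in this approach. First, $\eB(S)=\Theta(S/N^2)$ in that range, so the additive term is much larger than the benchmark. Second, even a perfect imitation of a BIBD code makes an error with a single straggler, although its replication would permit exact recovery from $R-1$. Kadhe et al.\ pointed out the second drawback and removed it for the special parameters of affine resolvable designs~\cite[Sec.~IV-C]{kadhe}.

We therefore ask: \emph{can a real-valued encoding matrix with general parameters do better than a BIBD gradient code?} We give two positive answers. Both use matrices whose rank is deliberately smaller than $N$.

The \emph{Null-Space-Preserving gradient code} (NSP-GC) has a design parameter $T\le R-1$. A single encoding matrix $E$ satisfies
\begin{equation}\label{eq:main}
\err(E,S)=0\quad(S\le T),\qquad
\err(E,S)\le(1+\varepsilon)\frac{N}{\min\{K,N-T\}}\,\eB(S)\quad(\text{all }S<N),
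\end{equation}
as shown in Theorems~\ref{thm:exact} and~\ref{thm:error}. Theorem~\ref{thm:converse} shows that no real-valued code improves the factor $N/\min\{K,N-T\}$. Taking $T=\lfloor N/\ln N\rfloor$ replaces the bound of~\cite{jzw} by zero on its whole range. For $K\ge N$, the same choice gives the BIBD error up to a factor arbitrarily close to one at all other $S$.

The \emph{Subspace Gaussian gradient code} (SSG-GC) is tuned to one value $S\ge R$ and has $K=N$. Its error is at most $(1+\varepsilon)m/(N-S)$ for an explicit integer $m$ (Theorem~\ref{thm:ssg}). It follows that symmetric BIBD codes of density below $1/3$ are suboptimal even at straggler counts where every code must make an error (Corollary~\ref{cor:beat}).

\section{Problem Formulation}
We use the model of~\cite{kadhe,jzw}. The data are split into $K$ partitions with partial gradients $d_1,\dots,d_K$. Given an encoding matrix $E\in\RR^{K\times N}$, worker $j$ returns $\sum_iE_{ij}d_i$. For positive integers with $NL=KR$ and $R<N$, we call $E$ an \emph{$(N,K,L,R)$-GC} if each column has at most $L$ nonzero entries and each row has at most $R$. Its \emph{density} is $\gamma=L/K=R/N$.

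If $\F\subseteq[N]$ is the set of workers that respond, the master combines their messages with a vector $v$ supported on $\F$. It obtains $\sum_i(Ev)_id_i$ in place of $\sum_id_i$.

\begin{definition}
The error of $E$ with $S$ stragglers, $0\le S<N$, is
\[
\err(E,S)=\frac1K\max_{|\F|=N-S}\ \min_{\operatorname{supp}(v)\subseteq\F}\|Ev-\one\|^2 .
\]
\end{definition}

The error is nondecreasing in $S$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The symbols $\one$, $I$ and $J$ denote the all-one vector, the identity matrix and the all-one matrix, and $\Pi_k=I-J/k$ is the centering projection on $\RR^k$. Finally, $x_+=\max\{x,0\}$.

\section{Existing Gradient Codes}
\subsection{Exact Gradient Codes}
Tandon et al.~\cite{tandon} attain $\err(E,R-1)=0$ with fractional repetition codes, and with cyclic codes whose rows are orthogonal to a random subspace. General data placements are treated in~\cite{jahani}. Exactness alone gives little control beyond the threshold. The fractional repetition code has error $\gamma$ at $S=R$, where the BIBD error is $1/N$.

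\subsection{Expander-Based Gradient Codes}
For $K=N$, Raviv et al.~\cite{raviv} obtain error at most $4S/(R(N-S))$ from Ramanujan graphs. They also prove the general lower bound $\lfloor S/R\rfloor/N$.

\subsection{BIBD and Affine Resolvable Gradient Codes}
In a symmetric or dual BIBD code, $E$ is binary and any two columns share $\lambda=L(R-1)/(N-1)$ ones. The optimal decoder is $\rho\one_\F$, where $\one_\F$ is the indicator of $\F$ and $\rho=L/(L+\lambda(N-S-1))$. The error is~\cite{kadhe}
\begin{equation}\label{eq:bibd}
\eB(S)=1-\frac{L^2(N-S)}{K(L+\lambda(N-S-1))}
=\frac{(N-R)S}{(N-R)S+R(N-1)(N-S)} .
\end{equation}
We define $\lambda$, $\rho$ and $\eB$ by these formulas whether or not a design exists. Note that $\eB(R)=1/N$.

The closest predecessor of our first code is the affine resolvable code of~\cite{kadhe}. It is exact for $S<R$ and has a closed-form error for larger $S$. The family given there has $K=q^m=N-R+1$ and $\gamma=1/q$, with $q$ a prime power.

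\subsection{Soft BIBD and Sparse Gaussian Gradient Codes}
Soft BIBD codes~\cite{soft} reproduce the column intersections of a design in expectation. The Sparse Gaussian code does so with correlated Gaussian entries and a Bernoulli mask. Suppose that $K,L,\lambda=\Theta(N)$ and $S=O(N^\alpha)$ with $0<\alpha<2\delta<1$. Under conditions on the covariance, \cite[Theorem~2]{jzw} states that with probability $1-e^{-\Theta(N^{2\delta})}$ the error exceeds the first expression in~\eqref{eq:bibd} by at most $K^{-1/2+\delta}$. There $\lambda$ is a free parameter, and the conditions force $\lambda\ge L^2/K$. The expression increases with $\lambda$, and $L(R-1)/(N-1)<L^2/K$, so the benchmark $\eB$ used here is the stricter one.

\section{Null-Space-Preserving Gradient Code}
In this section we first build a sparse matrix that has a large null space and small nontrivial singular values. We then move part of the null space into general position without reducing its dimension. The first step controls the approximate error, and the second gives exact recovery.

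\subsection{Construction}\label{sec:nsp}
Fix $0<\nu<1/2$ and $\varepsilon>0$. Assume that
\begin{equation}\label{eq:regime}
NL=KR,\qquad \nu\le\gamma\le1-\nu,\qquad K\ge\nu N,\qquad 0\le T\le R-1 .
\end{equation}
Put $r=\min\{K,N-T\}$ and $\kappa=N/r$, so that $\nu\le r/N\le1$. Let $\delta>0$ be sufficiently small in terms of $\nu$ and $\varepsilon$. For this code, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\nu$.

The construction uses one pattern of constant size, supplied by the following lemma. The lemmas of this paper are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:inner}
Let $\gamma_0,\eta\in(0,1)$. There are arbitrarily large integers $g$ with the following property. For every integer $k\in[\eta g,g]$ there is a matrix $B\in\{0,1\}^{k\times g}$ whose row and column means are all within $\eta$ of $\gamma_0$, and which satisfies
\[
\|B-\gamma_0J\|\le\big(\sqrt{\gamma_0(1-\gamma_0)}+\eta\big)\sqrt g .
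\]
\end{lemma}

\begin{enumerate}
\item \textbf{Inner Matrix Generation:} Let $\gamma_0$ be the multiple of $\delta$ with $\delta\le\gamma-\gamma_0<2\delta$. Apply Lemma~\ref{lem:inner} with $\eta=\delta^2$, taking $g$ large in terms of $\nu$ and $\delta$. By the prime number theorem there is an odd prime $k$ with
\begin{equation}\label{eq:k}
r/N-2\sqrt\delta\le k/g\le r/N-\sqrt\delta .
\end{equation}
Replace the ones of the corresponding $B$ by independent uniform variables on $[1,1+1/g]$. Then rescale each column to have sum $\gamma k$, and call the result $M$.

\item \textbf{Concatenation:} Butson~\cite{butson} constructed square matrices of orders $k$ and $2k$ whose entries are $k$-th roots of unity and whose columns are orthogonal. Kronecker products give every order $k^u(2k)^{u'}$. Since $\ln(2k)/\ln k$ is irrational, for large $N$ one of these orders $n$ satisfies $K\le kn\le(1+\delta^2)K$.

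Write the entries of this matrix as $e^{2\pi\mathrm{i}D_{xj}/k}$. Since $k$ is prime, for $j\ne j'$ the differences $D_{xj}-D_{xj'}$ take each value in $\ZZ_k$ equally often. Let $A_j$ be the $kn\times k$ matrix whose row $(x,z)\in[n]\times\ZZ_k$ is the standard basis vector indexed by $D_{xj}+z$. Then
\begin{equation}\label{eq:oa}
A_j^\top A_j=nI,\qquad A_j^\top A_{j'}=\tfrac nkJ\quad(j\ne j').
\end{equation}
Put $b=\lceil N/g\rceil$. By~\eqref{eq:k}, $kb\le r\le K$ for large $N$, so $b\le n$. Form
\[
\widehat E=[\,A_1M\ \ A_2M\ \cdots\ A_bM\,].
\]
Delete any $kn-K$ rows, and one column from each of the first $bg-N$ blocks, to get a $K\times N$ matrix $E'$. Rescale its rows to have sum $R$. This gives $E^0=\Delta E'$ with $\Delta$ diagonal.

\item \textbf{Assignment Completion:} Enlarge the support of each row $i$ of $E^0$ to a set $\A_i$ of exactly $R$ workers, as in Lemma~\ref{lem:pad} below.

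\item \textbf{Null-Space Perturbation:} If $T=0$, output $E=E^0$. Otherwise let $Z\in\RR^{N\times T}$ have independent standard Gaussian columns in $\ker E^0$. Let $s$ be the minimum over $i$ of the least singular value of the $R\times(T+1)$ matrix formed by the rows $\A_i$ of $[\one\ Z]$. Put
\[
Z'=Z+\frac{s}{2N\|E^0\|_{\mathrm F}}\,U,
\]
where $U$ has independent uniform entries on $[-1,1]$. To each row $i$ of $E^0$, add the shortest vector supported on $\A_i$ for which the resulting matrix $E$ satisfies
\begin{equation}\label{eq:null}
E\one=R\one,\qquad EZ'=0 .
\end{equation}
\end{enumerate}

The blocks in Step~2 play the role of the parallel classes in~\cite{kadhe}, and a generic null space is the device behind the cyclic code of~\cite{tandon}. Null-space constraints are also used in~\cite{munim}, to obtain exact recovery when there are no stragglers. The point of our construction is that the null space can be made generic while $E^0$ barely moves.

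\subsection{Feasible Parameter Regime}
The next two lemmas hold for large $N$ and justify Steps~3 and~4.

\begin{lemma}\label{lem:pad}
There are sets $\A_1,\dots,\A_K\subseteq[N]$ of size $R$ such that each worker belongs to exactly $L$ of them, and each $\A_i$ consists of the support of row $i$ of $E^0$ and $O(\delta g)$ further workers from each block.
\end{lemma}

\begin{lemma}\label{lem:rank}
Almost surely, for every $i$, the projection of $\ker E^0$ onto the coordinates $\A_i$ has dimension at least $T$.
\end{lemma}

\begin{theorem}\label{thm:exact}
There is an $N_0=N_0(\nu,\varepsilon)$ such that, for all parameters satisfying~\eqref{eq:regime} with $N\ge N_0$, the construction almost surely returns an $(N,K,L,R)$-GC $E$ with
\[
\err(E,S)=0\qquad\text{for all }S\le T .
\]
\end{theorem}

The only arithmetic condition is $NL=KR$, and $T$ may take the largest possible value $R-1$. For fixed $\nu$ and $\varepsilon$, the pattern $B$ comes from a finite list. The other steps consist of Kronecker products, one flow computation and linear algebra, so they use a number of operations polynomial in $N$ and $K$.

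\subsection{Theoretical Performance Evaluation}
\begin{theorem}\label{thm:error}
For $N_0(\nu,\varepsilon)$ large enough, the code of Theorem~\ref{thm:exact} almost surely also satisfies
\[
\err(E,S)\le(1+\varepsilon)\frac{N}{\min\{K,N-T\}}\,\eB(S)\qquad\text{for all }0\le S<N .
\]
The bound holds already for the BIBD decoder $\rho\one_\F$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $K\ge N$, $NL=KR$ and $\nu\le\gamma\le1-\nu$. For $N$ large in terms of $\nu$ and $\varepsilon$, there is an $(N,K,L,R)$-GC whose error is zero for all $S\le N/\ln N$ and at most $(1+\varepsilon)\eB(S)$ for all $S$.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:exact} and~\ref{thm:error} with $\varepsilon/2$ and $T=\lfloor N/\ln N\rfloor$.
\end{proof}

At the other end, $T=R-1$ and $K\ge N-R+1$ give a code that is exact whenever any code can be, and is within $(1+\varepsilon)/(1-\gamma)$ of the BIBD error otherwise. The next lemma leads to a matching converse for every $T$.

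\begin{lemma}\label{lem:lev}
Let $X$ be a real matrix with $K$ rows and rank at most $r$, where $r\ge1$. There is an index $i$ such that every $z$ in the column space of $X$ with $z_i=0$ satisfies $\|z-\one\|^2\ge K/r$.
\end{lemma}

\begin{theorem}\label{thm:converse}
Every $(N,K,L,R)$-GC with $\err(E,T)=0$ has rank at most $N-T$ and satisfies
\[
\err(E,R)\ge\frac{N}{\min\{K,N-T\}}\,\eB(R).
\]
\end{theorem}

\begin{remark}
Among codes that are exact for $T$ stragglers, the least possible value of $\max_{S\ge1}\err(E,S)/\eB(S)$ in the regime~\eqref{eq:regime} is therefore $(1+o(1))N/\min\{K,N-T\}$. Note also that a matrix whose singular values are within constant factors of those of a BIBD code has rank $N$. Such a matrix cannot satisfy~\eqref{eq:main} even for $T=1$.
\end{remark}

Theorems~\ref{thm:exact}--\ref{thm:converse} are proved in Appendix~\ref{app:nsp}.

\section{Subspace Gaussian Gradient Code}
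In a BIBD code, every additional straggler increases the error. We now construct a code whose error is governed only by the number of partitions that the adversary can cut off completely. All columns are drawn from a subspace $W$ of dimension slightly below $N-S$, so that the surviving columns span almost all of $W$. The subspace has to contain $\one$ and many sparse vectors, and it has to treat all coordinates nearly alike.

\subsection{Construction}
Let $K=N$ and $L=R$. In this section $\gamma$ and $p$ are constants with
\begin{equation}\label{eq:ssgregime}
R/N\to\gamma,\qquad S/N\to p,\qquad 0<\gamma\le p<\sqrt\gamma .
\end{equation}
Define
\begin{equation}\label{eq:m}
m=\left\lfloor\frac{\ln(1-p^2/\gamma)}{\ln(1-p)}\right\rfloor .
\end{equation}
Thus $m\ge1$ is the largest integer with $(\gamma/p)(1-(1-p)^m)\le p$. Choose $\delta>0$ so small that $p+5\delta<1$, $p+4m\delta<1$, and
\begin{equation}\label{eq:delta}
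\frac{\gamma-\delta}{p+5\delta}\big(1-(1-p)^{m+1}\big)>p+4\delta .
\end{equation}
Let $g$ be a constant that is large in terms of $p$ and $\delta$, and put
\[
t=\lceil(p+3\delta)g\rceil,\qquad a=t+\lceil\delta g\rceil,\qquad \beta=(\gamma-\delta)g/a<1 .
\]

\begin{enumerate}
\item \textbf{Subspace Selection:} Divide the rows into classes of size $g$ or $g+1$. For each size $h$, fix a $t$-dimensional subspace $C\subseteq\one^\perp$ of $\RR^h$ with two properties. Its projection onto any $t$ coordinates is bijective, and its orthogonal projector is entrywise within $4\delta$ of $pI$. A uniformly random subspace of $\one^\perp$ has the first property almost surely. It has the second with probability tending to one as $g$ grows, by the Johnson--Lindenstrauss estimate~\cite{dg} applied to the centered vectors $\Pi_he_i$ and $\Pi_h(e_i+e_{i'})$.

For each class $c$, let $W_c=C^\perp$ on its coordinates. Put $W=\bigoplus_cW_c$, and let $P$ be the orthogonal projector onto $W$. Then
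\begin{equation}\label{eq:W}
\one\in W,\qquad \dim W\le(1-p-2\delta)N,\qquad \max_{i,i'}\big|(P-(1-p)I)_{ii'}\big|\le4\delta .
\end{equation}

\item \textbf{Random Assignment:} Independently for each worker and each class, the worker receives a uniformly random $a$-subset of the class with probability $\beta$. Otherwise it receives nothing from that class.

\item \textbf{Gaussian Encoding:} Let $V_j$ be the space of vectors in $W$ supported on the rows received by worker $j$. The columns of $E$ are independent, and column $j$ is a standard Gaussian vector in $V_j$.
\end{enumerate}

\subsection{Feasible Parameter Regime}
\begin{lemma}\label{lem:assign}
Under~\eqref{eq:ssgregime}, the following hold with probability $1-e^{-\Omega(N)}$, where the constant depends on $\gamma,p,\delta,g$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Each worker receives at most $R$ rows, and each row goes to at most $R$ workers.
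\item In each class, any family consisting of a fraction $\phi$ of the $a$-subsets is used by at least $(\beta\phi-\delta)N$ workers.
\item For any $m+1$ rows, more than $(p+2\delta)N$ workers receive at least one of them.
\item Every set of at least $\delta N$ workers uses every $a$-subset of every class, apart from at most $\delta N/(g+1)$ exceptional classes.
\end{enumerate}
\end{lemma}

By (i), the matrix $E$ is an $(N,N,R,R)$-GC.

\subsection{Theoretical Performance Evaluation}
\begin{theorem}\label{thm:ssg}
Assume~\eqref{eq:ssgregime} and let $\varepsilon>0$. For $\delta$ small enough, with probability $1-e^{-\Omega(N)}$ the SSG-GC is an $(N,N,R,R)$-GC with
\[
\err(E,S)\le(1+\varepsilon)\frac{m}{N-S}.
\]
\end{theorem}

\begin{proof}
Fix an assignment satisfying Lemma~\ref{lem:assign}. For $\G\subseteq[N]$, put $V_\G=\sum_{j\in\G}V_j$, and let $E_\G$ be the submatrix with columns $\G$. We use the deficiency form of Rado's theorem~\cite{rado,lovasz}. It states that the largest rank of a family $(x_j)_{j\in\F}$ with $x_j\in V_j$ equals $\min_{\G\subseteq\F}(\dim V_\G+|\F\setminus\G|)$. Gaussian vectors attain the largest rank almost surely, for all $\F$ at once.

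Let $|\F|=N-S$, and choose $\G\subseteq\F$ with $\rank E_\F=\dim V_\G+|\F\setminus\G|$. Then $\rank E_\G\ge\dim V_\G$, so the columns of $E_\G$ span $V_\G$. Let $Y=W\cap V_\G^\perp$. Since $\rank E_\F\le\dim W$,
\begin{equation}\label{eq:defect}
|\F\setminus\G|\le\dim Y .
\end{equation}
Each $V_j$ splits as a direct sum over the classes, so $Y=\bigoplus_cY_c$ with $Y_c\subseteq W_c$. The vectors of $W_c$ supported on a set $A$ form the orthogonal complement of $C|_A$ in $\RR^A$. Consequently,
\begin{equation}\label{eq:test}
y|_A\in C|_A\quad\text{for all $y\in Y_c$ and all $a$-subsets $A$ of class $c$ used by $\G$.}
\end{equation}

We first show that $\G$ is almost all of $\F$. By~\eqref{eq:W} and~\eqref{eq:defect}, $|\G|\ge N-S-\dim W\ge\delta N$. Suppose that $\G$ uses every $a$-subset of class $c$, and let $y\in Y_c$. Take the vector of $C$ that agrees with $y$ on some fixed $t$ coordinates. Since $a>t$, \eqref{eq:test} shows that it agrees with $y$ everywhere. Thus $y\in C\cap C^\perp=\{0\}$. By (iv), $\dim Y\le\delta N$, and~\eqref{eq:defect} now gives
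\begin{equation}\label{eq:G}
|\G|\ge(1-p-2\delta)N .
\end{equation}

We next identify $Y$. Put $D=\lceil2\delta^{-1}\ln(1/\delta)\rceil$. Since $g$ is large, we may assume $a-t\ge D$. Suppose that some $y\in Y_c$ differs from every vector of $C$ in at least $D$ coordinates. Reveal a random $a$-subset $A$ one point at a time. The first $t$ points determine a vector of $C$ that agrees with $y$ there. For $y|_A\in C|_A$ to hold, the other $a-t$ points must avoid all disagreements with this vector. This has probability at most $(1-D/(g+1))^{\delta g}\le\delta$. By (ii) and~\eqref{eq:test}, at least $(\beta(1-\delta)-\delta)N$ workers lie outside $\G$. As $\beta>p+4\delta$ by~\eqref{eq:delta}, this contradicts~\eqref{eq:G}.

Hence each $y\in Y_c$ differs from a vector of $C$ by a vector $z$ with fewer than $D$ nonzero entries, and $y=Pz$. If $A$ is used by $\G$, then $z|_A\in C|_A$ and $z$ vanishes on at least $t$ points of $A$. So $z|_A=0$. Thus $z$ is supported on the set $\mathcal I$ of rows that no worker of $\G$ receives. By (iii) and~\eqref{eq:G}, $|\mathcal I|\le m$. We have shown that $Y\subseteq\operatorname{span}\{Pe_i:i\in\mathcal I\}$.

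Since $\one\in W$, its distance from $V_\G$ is the length of its projection onto $Y$. This is zero if $\mathcal I$ is empty. Otherwise, the vectors $Pe_i$, $i\in\mathcal I$, have inner product $1$ with $\one$ and Gram matrix $P_{\mathcal I\mathcal I}$. By~\eqref{eq:W}, the squared distance is at most
\[
\one^\top P_{\mathcal I\mathcal I}^{-1}\one\le\frac{m}{1-p-4m\delta}.
\]
Divide by $K=N$ and take $\delta$ small.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $R\le S$, $R/N\to\gamma$ and $S/N\to p<1$. Every $(N,N,R,R)$-GC satisfies
\[
\err(E,S)\ge\frac{1-\gamma-o(1)}{N-S}.
\]
\end{theorem}

\begin{proof}
Let $n_0=\min\{N,\lceil(N-S+N^{2/3})/(1-R/N)\rceil\}$. There is a set $\G$ of $n_0$ columns in which every row has at least $N-S$ zeros. This is clear if $n_0=N$. Otherwise a random set works for large $N$, by Hoeffding's inequality~\cite{hoeffding} and a union bound over the rows. Apply Lemma~\ref{lem:lev} to $E_\G$, and let $\F\subseteq\G$ consist of $N-S$ zeros of the resulting row. The error for this $\F$ is at least $1/n_0$.
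\end{proof}

\subsection{Parameter Selection and Error Trade-offs}
By~\eqref{eq:bibd}, $(N-S)\eB(S)\to p(1-\gamma)/\gamma$. The SSG-GC therefore beats the BIBD error whenever $m<p(1-\gamma)/\gamma$. By~\eqref{eq:m}, we have $m=1$ exactly when $\gamma\le p<2\gamma/(1+\gamma)$. This gives the following corollary.

\begin{corollary}\label{cor:beat}
Let $0<\gamma<1/3$ and $\gamma/(1-\gamma)<p<2\gamma/(1+\gamma)$. If $R/N\to\gamma$ and $S/N\to p$, then there are $(N,N,R,R)$-GCs with
\[
\limsup_{N\to\infty}\frac{\err(E,S)}{\eB(S)}\le\frac{\gamma}{p(1-\gamma)}<1 .
\]
\end{corollary}

At the right end of the interval the bound tends to $(1+\gamma)/(2(1-\gamma))$, which is close to $1/2$ for small $\gamma$. By Theorem~\ref{thm:lower}, these codes are asymptotically within a factor $1/(1-\gamma)$ of the optimum. The corollary applies to designs that exist, since projective geometries over a fixed field of order $q\ge4$ give symmetric BIBDs with $R/N\to1/q$. The table lists rounded limits of $N$ times the error, computed from the formulas above.

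\begin{center}
\begin{tabular}{cc|ccc}
$\gamma$ & $p$ & BIBD-GC & SSG-GC (Theorem~\ref{thm:ssg}) & Lower bound (Theorem~\ref{thm:lower})\\\hline
$1/4$ & $0.390$ & $1.92$ & $1.64$ & $1.23$\\
$1/16$ & $0.117$ & $1.99$ & $1.13$ & $1.06$
\end{tabular}
\end{center}

\section{Conclusion}
We constructed two real-valued gradient codes of constant density. The first combines exact recovery from any prescribed $T<R$ stragglers with the asymptotically best possible uniform ratio to the BIBD error. The second has a smaller error than symmetric BIBD codes in a range where exact recovery is impossible.

The results are asymptotic. Our proof gives no practical value of $N_0$, and we do not bound the size of the exact decoding vectors of the NSP-GC or of the decoding vectors of the SSG-GC. Theorem~\ref{thm:converse} concerns the worst ratio over $S$. The optimal error at each individual $S>R$ remains open at constant density, and closing the gap between Theorems~\ref{thm:ssg} and~\ref{thm:lower} would be a first step.

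\appendices
\section{Proof for Null-Space-Preserving Gradient Code}\label{app:nsp}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
If $T=0$, then $v=\one/R$ decodes exactly, and the load constraints follow from Lemma~\ref{lem:pad}. Let $T\ge1$.

By Lemma~\ref{lem:rank}, the rows $\A_i$ of $Z$ almost surely have rank $T$. The $i$-th row $E^0_i$ is supported on $\A_i$ and satisfies $E^0_iZ=0$ and $E^0_i\one=R$. Hence the rows $\A_i$ of $[\one\ Z]$ have rank $T+1$, and $s>0$.

Since $\|U\|\le N$, we have $\|Z'-Z\|\le s/(2\|E^0\|_{\mathrm F})\le s/2$. So the rows $\A_i$ of $[\one\ Z']$ have least singular value at least $s/2$. The correction $x$ to row $i$ must solve
\[
x\,[\one\ Z']=\big[\,0\ \ {-E^0_i(Z'-Z)}\,\big].
\]
This system has a solution supported on $\A_i$ with norm at most $\|E^0_i\|/\|E^0\|_{\mathrm F}$. Thus Step~4 is well defined, and
\begin{equation}\label{eq:close}
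\|E-E^0\|\le\|E-E^0\|_{\mathrm F}\le1 .
\end{equation}
Row $i$ of $E$ is supported on $\A_i$, so $E$ is an $(N,K,L,R)$-GC by Lemma~\ref{lem:pad}.

Given $E^0$, the sets $\A_i$ and $Z$, the matrix $Z'$ has a density. Almost surely, all its $T\times T$ minors are nonzero. For any set of $T$ stragglers we can therefore choose $y$ so that $v=\one/R+Z'y$ vanishes on that set. By~\eqref{eq:null}, $Ev=\one$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}
\begin{proof}
The random perturbation in Step~1 has norm at most $1$, and the column scalings are $1+O(\delta)$. Since $\Pi_kB=\Pi_k(B-\gamma_0J)$, Lemma~\ref{lem:inner} gives
\[
\|\Pi_kM\|^2\le(1+O(\delta))\,\gamma(1-\gamma)g .
\]
The row sums of $M$ are $(1+O(\delta))\gamma g$, so $\|\Delta-I\|=O(\delta)$.

Let $w\in\RR^N$ be orthogonal to $\one$. Extend it by zeros on the deleted columns, and split it into blocks $w_1,\dots,w_b$. The column sums of $M$ are equal, so $\sum_j\one^\top Mw_j=0$. Hence $\widehat Ew\perp\one$, and~\eqref{eq:oa} gives
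\[
\|\widehat Ew\|^2=n\sum_j\|\Pi_kMw_j\|^2+\frac nk\Big(\sum_j\one^\top Mw_j\Big)^2\le(1+O(\delta))\,ng\,\gamma(1-\gamma)\|w\|^2 .
\]
By~\eqref{eq:k}, $ng\le(1+O(\sqrt\delta))\kappa K$. Also $L-\lambda=K\gamma(1-\gamma)N/(N-1)$. Therefore
\begin{equation}\label{eq:spec}
\|\widehat Ew\|^2\le(1+O(\sqrt\delta))\,\kappa(L-\lambda)\|w\|^2 .
\end{equation}

Write an arbitrary $v\in\RR^N$ as $\alpha\one+w$ with $w\perp\one$, and put
\[
Q(v)=K(\alpha R-1)^2+(L-\lambda)\|w\|^2=K-2L\,\one^\top v+v^\top\big((L-\lambda)I+\lambda J\big)v .
\]
The second equality uses $KR=NL$ and $L+\lambda(N-1)=LR$. Since $E\one=R\one$,
\[
Ev-\one=\big[(\alpha R-1)\one+E'w\big]+(\Delta-I)E'w+(E-E^0)w .
\]
Restoring the deleted rows can only increase the norm of the bracket. Its squared norm is thus at most
\[
kn(\alpha R-1)^2+\|\widehat Ew\|^2\le(1+O(\sqrt\delta))\,\kappa Q(v),
\]
where we used $\kappa\ge1$. The second term has norm $O(\delta)\sqrt{\kappa Q(v)}$ by~\eqref{eq:spec}. By~\eqref{eq:close}, the third has norm at most $\|w\|$, which is at most $\delta\sqrt{Q(v)}$ for large $N$. For $\delta$ small, it follows that
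\[
\|Ev-\one\|^2\le(1+\varepsilon)\kappa Q(v)\qquad\text{for all }v\in\RR^N .
\]
Finally, if $|\F|=N-S$, the second expression for $Q$ gives $Q(\rho\one_\F)=K\eB(S)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\begin{proof}
Let $d=\dim\ker E$. The space $\{v:Ev\in\RR\one\}$ has dimension $d+1$. So there is a set of $d+1$ coordinates on which none of its nonzero vectors vanishes identically. If these workers straggle, no exact decoder exists. Hence $d\ge T$, and $\rank E\le\min\{K,N-T\}$.

Take the row $i$ given by Lemma~\ref{lem:lev}, and choose $R$ stragglers that include its support. Every decodable vector $z=Ev$ then has $z_i=0$. Therefore $\err(E,R)\ge1/\min\{K,N-T\}$. Since $\eB(R)=1/N$, this is the claim.
\end{proof}

\section{Proof for Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:inner}}
Put $\sigma^2=\gamma_0(1-\gamma_0)$. We construct a nearly two-valued function on a finite field whose Fourier transform is bounded by $\sigma$, and round its translation matrix. The first step adapts Burkholder's martingale transforms~\cite{burkholder} and Bourgain's transfer of them to Fourier series~\cite{bourgain}. Giving each cell its own frequencies follows McFarland~\cite{mcfarland}. Random rounding of a nearly two-valued matrix was used at density $1/2$ by Alexeev, Jasper and Mixon~\cite{ajm}.

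\begin{lemma}\label{lem:pair}
For every $\zeta\in(0,1)$ there are an odd prime $\ell$ and real mean-zero functions $f,\tilde f$ on $\ZZ_\ell$ with the following properties. Their Fourier coefficients have equal moduli, $-\gamma_0\le f\le1-\gamma_0$, $|\tilde f|<\sigma$, and the mean of $f^2$ exceeds $\sigma^2-\zeta$.
\end{lemma}

\begin{proof}
Let $\theta=\zeta/3$. Consider pairs $f,\tilde f$ of mean-zero functions on a torus $(\RR/\ZZ)^d$ that are constant on each of the $2^d$ dyadic cubes of side $1/2$. We require $-\gamma_0\le f\le1-\gamma_0$ and $|\tilde f|\le\sigma$, and that the Fourier coefficients have equal moduli at every frequency. Start from $f=\tilde f=0$.

Call a cube \emph{free} for one of the functions if its value there is at least $\theta$ away from both ends of its permitted interval. Suppose that each function has at least $u=\lceil\theta2^d\rceil$ free cubes. Choose distinct free cubes $Q_1,\dots,Q_u$ for $f$ and $\tilde Q_1,\dots,\tilde Q_u$ for $\tilde f$. Let $\omega$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. Pass to the following pair on $(\RR/\ZZ)^{d+u}$:
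\[
f(x)+\theta\sum_{j=1}^u1_{Q_j}(x)\,\omega(y_j),\qquad
\tilde f(x)+\theta\sum_{j=1}^u1_{\tilde Q_j}(x)\,\omega(y_j).
\]
The means and the bounds are preserved. The $j$-th new term has only frequencies that are nonzero in $y_j$ and zero in the other new variables. Since $\tilde Q_j$ is a translate of $Q_j$, the Fourier moduli still agree. The common mean square has increased by at least $\theta^3$.

The mean square never exceeds $\sigma^2$, so the process stops. At that point the free cubes of one of the functions have total measure less than $\theta$. We have
\[
\sigma^2-\int f^2=\int(f+\gamma_0)(1-\gamma_0-f)=\int(\sigma^2-\tilde f^2).
\]
Each integrand on the right is at most $1$, and is at most $\theta$ off the free cubes of its function. Hence $\int f^2\ge\sigma^2-2\theta$.

Convolve both functions with a product Fej\'er kernel of large degree $n$, and multiply them by a constant slightly less than one. This keeps the means, the bounds and the equality of moduli. It makes $|\tilde f|<\sigma$ and leaves the mean square above $\sigma^2-\zeta$. Put $n'=2n+1$, take a prime $\ell>(n')^d$, and restrict both functions to the points $(x,n'x,\dots,(n')^{d-1}x)/\ell$ with $x\in\ZZ_\ell$. Distinct frequencies in $[-n,n]^d$ restrict to distinct characters of $\ZZ_\ell$. The Fourier coefficients are therefore only relabeled, in the same way for both functions.
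\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\ell$ be an odd prime and $q\equiv1\pmod\ell$ a prime. Let $\chi$ be a multiplicative character of $\mathbb F_q$ of order $\ell$, and $\psi$ a nontrivial additive character. Let $\chi_e,\psi_e$ be their lifts to $\mathbb F_{q^e}$ through the norm and the trace, and put
\[
G_e(s)=q^{-e/2}\sum_{x\ne0}\chi_e^s(x)\psi_e(x).
\]
Then every vector of $(\ell-1)/2$ complex numbers of modulus one is a limit point of $(G_e(s))_{1\le s\le(\ell-1)/2}$ as $e\to\infty$.
\end{lemma}

\begin{proof}
The numbers $u_s=-G_1(s)$ have modulus one, and the Hasse--Davenport relation~\cite[Ch.~11]{ir} gives $G_e(s)=-u_s^e$. By Kronecker's theorem, it suffices to show that $\prod_su_s^{m_s}=1$ with integers $m_s$ forces all $m_s$ to vanish.

By Stickelberger's theorem~\cite[Ch.~6]{washington}, for each $t\in\ZZ_\ell^*$ there is a $q$-adic valuation $v_t$ with $v_t(q)=1$ such that $v_t(u_s)=\{ts/\ell\}-1/2$ for all $s$. Here braces denote the fractional part. A relation therefore gives $\sum_sm_s(\{ts/\ell\}-1/2)=0$ for every $t$. Multiply by $\varphi(t)$, where $\varphi$ is an odd Dirichlet character modulo $\ell$, and sum over $t$. We obtain
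\[
\Big(\frac1\ell\sum_{x=1}^{\ell-1}x\varphi(x)\Big)\sum_sm_s\overline{\varphi(s)}=0 .
\]
The first factor is the generalized Bernoulli number $B_{1,\varphi}$, which is nonzero for odd $\varphi$~\cite[Ch.~4]{washington}. The odd characters restrict to a basis of the functions on $\{1,\dots,(\ell-1)/2\}$. Hence all $m_s$ vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Apply Lemma~\ref{lem:pair} with $\zeta$ small in terms of $\eta$. Write $f(x)=\sum_{s\ne0}f_se^{2\pi\mathrm{i}sx/\ell}$, and likewise for $\tilde f$. By Dirichlet's theorem there is a prime $q\equiv1\pmod\ell$. Since $|f_s|=|\tilde f_s|$, Lemma~\ref{lem:gauss} gives arbitrarily large $e$ with
\begin{equation}\label{eq:phase}
\sum_{s\ne0}|f_sG_e(s)-\tilde f_s|\le\sigma-\max|\tilde f| .
\end{equation}
The indices $s>(\ell-1)/2$ follow by conjugation, because $\chi_e(-1)=1$ gives $G_e(-s)=\overline{G_e(s)}$.

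Put $g=q^e$. Define $h$ on $\mathbb F_g$ by $h(0)=0$ and $h(x)=\sum_sf_s\chi_e^s(x)$ for $x\ne0$. On $\mathbb F_g^*$ it has the same distribution of values as $f$. So it has mean zero, takes values in $[-\gamma_0,1-\gamma_0]$, and has mean square at least $\sigma^2-\zeta$ for large $g$. For $\xi\ne0$,
\[
g^{-1/2}\sum_xh(x)\psi_e(\xi x)=\sum_{s\ne0}f_sG_e(s)\chi_e^{-s}(\xi).
\]
The sum $\sum_s\tilde f_s\chi_e^{-s}(\xi)$ is a value of $\tilde f$, so by~\eqref{eq:phase} the right side has modulus at most $\sigma$. The additive characters diagonalize $H=(h(x-y))_{x,y}$. Thus $\|H\|\le\sigma\sqrt g$.

Let $B'$ have independent Bernoulli entries with means $\gamma_0+H_{xy}$, and put $X=B'-\gamma_0J-H$. The variances $(\gamma_0+H_{xy})(1-\gamma_0-H_{xy})$ sum to at most $\zeta g$ in each row and column. Lata\l a's inequality~\cite{latala} for independent centered entries states that, with an absolute constant $C_0$,
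\[
\mathbb E\|X\|\le C_0\Big(\max_x\big(\textstyle\sum_y\mathbb EX_{xy}^2\big)^{1/2}+\max_y\big(\sum_x\mathbb EX_{xy}^2\big)^{1/2}+\big(\sum_{x,y}\mathbb EX_{xy}^4\big)^{1/4}\Big).
\]
Since $|X_{xy}|\le1$, the right side is at most $3C_0\zeta^{1/4}\sqrt g$. For small $\zeta$, we get $\|X\|\le\eta\sqrt g$ with probability at least $1/2$.

Let $B$ consist of $k$ distinct random rows of $B'$. Hoeffding's inequalities for independent variables and for sampling without replacement~\cite{hoeffding} show that, with probability tending to one, all row and column means of $B$ are within $\eta$ of $\gamma_0$. Finally, $\|B-\gamma_0J\|\le\|H\|+\|X\|$.
\end{proof}

We record a consequence for the next two proofs. Each row of $B-\gamma_0J$ has squared norm at least $(\sigma^2-\eta)g$. The Gram matrix of two such rows has norm at most $(\sigma^2+2\eta)g$. Their inner product is therefore at most $3\eta g$ in absolute value. Together with the row means, this gives, for $x\ne x'$,
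\begin{equation}\label{eq:pairs}
\begin{aligned}
\#\{y:B_{xy}=0,\ B_{x'y}=1\}&=(\gamma_0(1-\gamma_0)+O(\eta))g,\\
\#\{y:B_{xy}=0,\ B_{x'y}=0\}&=((1-\gamma_0)^2+O(\eta))g .
\end{aligned}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:pad}}
\begin{proof}
Let $X$ be the $0/1$ support matrix of $E^0$. All its row and column means are $\gamma_0+O(\delta^2)$. By~\eqref{eq:pairs}, applied in each block, any two rows of $X$ have $\Omega(N)$ common zeros. We first find a fractional completion.

In column $j$, replace every zero by the constant $\alpha_j$ that makes the column sum equal to $L$. Then
\[
\alpha_j=\frac{\gamma-\gamma_0}{1-\gamma_0}+O(\delta^2),
\]
which lies between $\delta/2$ and $O(\delta)$. Row $i$ now has sum $R+d_i$ with $d_i=O(\delta^2N)$, and $\sum_id_i=NL-KR=0$.

For each ordered pair $i\ne i'$, transfer the signed amount $d_i/K$ from row $i$ to row $i'$, spread equally over the columns where both rows of $X$ vanish. The column sums do not change, and every row sum becomes $R$. Each entry changes by $O(\delta^2)$ in total. So the entries off the support of $X$ remain nonnegative and $O(\delta)$.

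These entries define a flow in the following network. The source sends each row the number of ones it lacks. Each row feeds one node per block, through an arc of integer capacity $O(\delta g)$. That node has an arc of capacity one to each column of the block in which the row of $X$ is zero. Each column sends the sink the number of ones it lacks. All capacities and demands are integers, so there is also an integral flow meeting the demands. It specifies the sets $\A_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rank}}
\begin{proof}
Fix $i$. The orthogonal complement in $\RR^{\A_i}$ of the projected kernel consists of the vectors in the row space of $E^0$ that are supported on $\A_i$. We must show that these form a space of dimension at most $R-T$.

In block $j$, row $i$ of $\widehat E$ is a copy of some row $x$ of $M$. Let $\mathcal C_j$ be the set of undeleted columns of the block that lie outside $\A_i$. By Lemma~\ref{lem:pad}, it consists of all but $O(\delta g)$ of the zeros of row $x$. In particular, $|\mathcal C_j|=(1-\gamma+O(\delta))g$. We claim that the submatrix of $M$ with these columns satisfies
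\begin{equation}\label{eq:local}
\rank M_{\mathcal C_j}=\min\{k-1,|\mathcal C_j|\}.
\end{equation}

Before the column scaling, the nonzero entries of $M$ are independent and continuous. So, almost surely, the rank of every submatrix equals the size of a largest matching in its support. If~\eqref{eq:local} fails, K\H{o}nig's theorem gives a $u\times u'$ zero submatrix of $B$, avoiding row $x$ and with columns in $\mathcal C_j$, such that
\[
u+u'>\max\{k-1,|\mathcal C_j|\}.
\]
In particular, $u,u'\ge1$. By~\eqref{eq:pairs}, every row other than $x$ has $\Omega(g)$ ones in $\mathcal C_j$. Hence $u>|\mathcal C_j|-u'=\Omega(g)$. Every column in $\mathcal C_j$ has $\Omega(g)$ ones, none of them in row $x$. Hence $u'>k-1-u=\Omega(g)$. But then $\|B-\gamma_0J\|\ge\gamma_0\sqrt{uu'}=\Omega(g)$, which contradicts Lemma~\ref{lem:inner} for large $g$. This proves~\eqref{eq:local}.

A vector in the row space of $E^0$ is the restriction to the undeleted columns of some $y^\top\widehat E=(y_1^\top M,\dots,y_b^\top M)$, where $y_j=A_j^\top y$. All the sums $\one^\top y_j$ are equal, since $A_j\one=\one$. If the vector is supported on $\A_i$, then each $y_j$ lies in the left kernel of $M_{\mathcal C_j}$. By~\eqref{eq:local}, this kernel has dimension $1+(k-1-|\mathcal C_j|)_+$. It contains a standard basis vector, so the functional $\one^\top$ is nonzero on it. Equality of the $b$ sums therefore imposes $b-1$ independent conditions. The dimension we seek is at most
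\[
1+\sum_{j=1}^b(k-1-|\mathcal C_j|)_+\le1+(N+g)\Big(\frac{R-T}{N}-\frac{\sqrt\delta}{2}\Big)_+,
\]
where we used $k/g\le1-T/N-\sqrt\delta$ from~\eqref{eq:k}. If the positive part vanishes, the bound is $1\le R-T$. Otherwise it is at most $1+R-T+g-\sqrt\delta N/2$, which is at most $R-T$ for large $N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lev}}
\begin{proof}
We may assume $X\ne0$. Let $P$ be the orthogonal projector onto its column space, and put $u=P\one$. We have $\sum_iP_{ii}\le r$, and $u_i=0$ whenever $P_{ii}=0$. So some $i$ has $P_{ii}>0$ and $u_i^2/P_{ii}\ge\|u\|^2/r$.

Let $z$ be in the column space with $z_i=0$. Then $u_i=\langle u-z,Pe_i\rangle$, and the Cauchy--Schwarz inequality gives $\|u-z\|^2\ge u_i^2/P_{ii}$. Since $\|u\|^2\le K$,
\[
\|z-\one\|^2=K-\|u\|^2+\|u-z\|^2\ge K-\Big(1-\frac1r\Big)\|u\|^2\ge\frac Kr .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:assign}}
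\begin{proof}
Each count in (i) is a sum of at most $N$ independent variables bounded by $a$, with mean at most $\beta aN/g=(\gamma-\delta)N$. Each count in (ii) is binomial with mean $\beta\phi N$, and there are $O(N)$ families in total because $g$ is constant. Hoeffding's inequality and a union bound prove (i) and (ii).

For (iii), fix $m+1$ rows and one worker. Let $X$ be the number of these rows that lie in classes from which the worker receives a subset. Then $0\le X\le m+1$ and $\mathbb EX=\beta(m+1)$. Since $a/(g+1)\ge p$, the worker misses all the rows with probability at most
\[
\mathbb E(1-p)^X\le1-\beta+\beta(1-p)^{m+1},
\]
by convexity. We have $\beta\ge(\gamma-\delta)/(p+5\delta)$. So by~\eqref{eq:delta}, the worker receives one of the rows with probability more than $p+4\delta$. Apply Hoeffding's inequality over the workers and a union bound over the at most $N^{m+1}$ sets of rows.

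For (iv), fix a set of at least $\delta N$ workers. The probability that it fails to use some $a$-subset of a given class is at most $2^{g+1}\exp(-\beta2^{-g-1}\delta N)$. The classes are independent, so this happens in $\lceil\delta N/(g+1)\rceil$ given classes with probability $e^{-\Omega(N^2)}$. There are at most $4^N$ choices of workers and classes.
\end{proof}

\end{document}
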